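\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\mc}{\mathcal}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal sample and communication complexity for stochastic generalized
Nash equilibrium seeking under partial-decision information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly monotone stochastic games with shared constraints in which each
agent hears only from its neighbors. Franci and Grammatico proved almost sure
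convergence to the variational equilibrium, without a rate, when the sample batches
grow superlinearly. We give a single-loop algorithm, for network and aggregative
games on time-varying graphs, that converges almost surely even with one sample per
iteration. After $k$ communication rounds and about $S_k$ samples, its
root-mean-square error is at most $\sigma/(\eta\sqrt{S_k})+C/k$, where $\sigma^2$
bounds the variance and $\eta$ is the strong monotonicity modulus. The first term is
minimax optimal, constant included. The second has the optimal dimension-free order
for first-order methods. For sublinear batches and under mild local regularity, a
correction makes the iterates asymptotically equivalent to the centralized
sample-average equilibrium, even at degenerate solutions.
\end{abstract}

\section{Introduction}
A stochastic generalized Nash equilibrium problem (SGNEP) describes agents that
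minimize coupled expected costs while drawing on common resources, as producers do in
a market with limited capacity and random demand. Under partial-decision information
an agent lacks two things. It does not know the law of the uncertainty, so it has to
sample. It does not observe its competitors, so it has to reconstruct their decisions
from the messages of its neighbors. We ask how many samples and how many rounds of
messages are needed.

Deterministic games in this setting are treated in \cite{pavel,BNG,LPAL}, among
others. The stochastic problem was introduced by Franci and Grammatico \cite{FG}. For
a strongly monotone, Lipschitz pseudogradient and a fixed undirected graph, their
Theorems 1--4 show that four preconditioned forward-backward schemes converge almost
surely (a.s.), provided that the batch at iteration $k$ has size at least of order
$k^a$ with $a>1$. No rate is given. Huang and Hu \cite{HH} allow nonsmooth costs
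through inexact best responses. They also use growing batches, and they leave open
the rate and the use of fewer samples. Rates are known without shared constraints
\cite{LS}, under full-decision information \cite{tao}, and in centralized constrained
optimization \cite{BDL}.

A finer benchmark than a rate is the equilibrium that a coordinator would compute
from all the samples, whose limit law is classical \cite{KR}. Online methods reproduce
this law for smooth equations \cite{PJ} and, under nondegeneracy conditions, for
constrained problems \cite{DR,DDJ}; see \cite{ZCL} for distributed optimization. These
constrained methods project onto the whole feasible set. In an SGNEP no agent can do
so. The shared constraints must be priced by multipliers, on which the agents disagree
and which need not be unique.

We obtain the following results.
\begin{itemize}
\item We remove the growth condition of \cite{FG}. Any batch exponent $a\ge0$ gives
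a.s.\ convergence, with one exchange per iteration over time-varying balanced
digraphs. The last iterate has error at most $\sigma/(\eta\sqrt{S_k})+C/k$
(Theorem~\ref{th1}). The network and the constraints affect only the second term.
\item Both terms are sharp (Proposition~\ref{lower}). Accuracy $\epsilon$ is reached
with $O(\epsilon^{-2})$ samples and $O(\epsilon^{-1})$ rounds simultaneously.
\item For every $a<1$, a corrected iterate agrees to first order with the centralized
sample-average equilibrium (Theorem~\ref{th3}, Corollary~\ref{cor}). Neither strict
complementarity nor uniqueness of the multiplier is required.
\item As a by-product, a regularized version converges a.s.\ with single samples in
merely monotone games (Theorem~\ref{th2}).
\end{itemize}
We are not aware of an earlier optimal rate, or of a limit law, for SGNEPs under
partial-decision information.

Several ingredients are borrowed: average tracking \cite{KNS16,BNG}, a
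predictor-corrector multiplier step \cite{CT}, and shrinking primal steps paired with
growing dual steps \cite{CP}. Growing dual steps amplify the disagreement on the
multipliers. Our remedy is to seek consensus also on their \emph{time integrals},
which makes the effect of the disagreement second order. This is related to
accelerated gradient tracking \cite{LL}, and the analysis uses a virtual iterate as
in error feedback \cite{SCJ}. The correction evaluates gradients at extrapolated
points, an idea used for gradient transport in \cite{IGT}.

\textbf{Paper organization.} Sections~\ref{sec:prel} and~\ref{sec:setup} contain the
tools and the model. The algorithms and results are stated in Sections~\ref{sec:alg}
and~\ref{sec:eff}. Section~\ref{sec:lemma} proves a pathwise inequality, from which
Sections~\ref{sec:an1} and~\ref{sec:an2} derive the theorems.
Section~\ref{sec:hard} gives the worst-case examples and Section~\ref{sec:end}
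concludes.

\section{Preliminaries and notation}\label{sec:prel}
Norms are Euclidean or spectral, $\|Y\|_{L^2}=(\EE\|Y\|^2)^{1/2}$, and $[\cdot]_+$ is
the projection onto the nonnegative orthant. The letter $C$ denotes deterministic
constants, independent of $k$, that may change from line to line. For
$y=\col(y_1,\dots,y_N)$ we put $\avg(y)=\frac1N\sum_iy_i$ and
$y^\perp=y-\mathbf 1\otimes\avg(y)$.

\textbf{Graph theory.} Let $W$ be doubly stochastic with
$\|W-\mathbf 1\mathbf 1^\top/N\|\le q$, and let $\tilde y=(W\otimes I)y$. Then, for
every $h$,
\begin{equation}\label{mix}
\avg(\tilde y)=\avg(y),\quad \|\tilde y^\perp\|\le q\|y^\perp\|,\quad
\|\tilde y-\mathbf 1\otimes h\|\le\|y-\mathbf 1\otimes h\|,\quad
\|([y]_+)^\perp\|\le\|y^\perp\|.
\end{equation}
The last inequality holds because $\|y^\perp\|=\min_h\|y-\mathbf 1\otimes h\|$.

\textbf{Stochastic recursions.} Given a filtration $(\mc F_k)$, we write
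$\EE_k=\EE[\cdot\,|\mc F_k]$. We use two standard facts.
\begin{itemize}
\item[(R1)] (Chung) Let $t_{k+1}\le(1-\gamma_k)t_k+C\gamma_kk^{-\theta}$ for
$k\ge k_0$, where $\theta'/k\le\gamma_k\le1$ and $\theta'>\theta>0$. Then, by
induction, $t_k\le\max\{k_0^\theta t_{k_0},\,C\theta'/(\theta'-\theta)\}k^{-\theta}$.
\item[(R2)] (Robbins--Siegmund \cite{RS}) Let $Z_k,Y_k,Y_k'\ge0$ be adapted and
integrable, with $\EE_kZ_{k+1}+Y_k\le Z_k+Y_k'$ and $\sum_k\EE Y_k'<\infty$. Then
$Z_k$ converges a.s.\ and $\sum_k\EE Y_k<\infty$. If $\EE Z_k\to0$, the limit is zero
by Fatou's lemma.
\end{itemize}
The next lemma lets us work with second moments only. We abbreviate ``uniformly
integrable'' to UI.

\begin{lemma}\label{ui}
Let $Z_k\ge0$ be adapted with $\sup_k\EE Z_k<\infty$, and let $Y_k\ge0$ be UI. Suppose
that, for large $k$,
\[
Z_{k+1}\le(1-\tfrac1{2k})Z_k+\chi_k+Y_k/k,\qquad \EE_k\chi_k=0,\qquad
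\chi_k^2\le Z_kY_k/k .
\]
Then $(Z_k)$ is UI.
\end{lemma}
\begin{proof}
For $L>0$ let $\psi(z)=\int_0^z\min\{1,[t]_+/L\}\,dt$, which is convex and
nondecreasing. For $z\ge0$,
\[
\psi(z+\chi)-\psi(z)-\psi'(z)\chi\le2\chi^2/\max\{L,z\}.
\]
Indeed, the left side is at most $\chi^2/(2L)$, which suffices if $z\le2L$. If $z>2L$,
it vanishes unless $|\chi|>z/2$, and it never exceeds $|\chi|$. Take
$z=(1-\frac1{2k})Z_k$ and $\chi=\chi_k$. Since $\chi_k^2\le2zY_k/k$, the remainder is at
most $(4Y_k/k)\min\{1,Z_k/L\}$. Since $z+\chi_k+Y_k/k\le2(Z_k+Y_k)$, adding $Y_k/k$ to
the argument raises $\psi$ by at most $(2Y_k/k)\min\{1,(Z_k+Y_k)/L\}$. Hence
\[
\EE\psi(Z_{k+1})\le(1-\tfrac1{2k})\EE\psi(Z_k)+\tfrac6k\varpi(L),\qquad
\varpi(L)=\sup_k\EE\big[Y_k\min\{1,(Z_k+Y_k)/L\}\big].
\]
So $\limsup_k\EE[Z_k1_{Z_k>L}]\le2\limsup_k\EE\psi(Z_k)\le24\varpi(L)$. Finally,
$\varpi(L)\to0$ as $L\to\infty$, because $(Y_k)$ is UI and $(Z_k+Y_k)$ is bounded in
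$L^1$.
\end{proof}

\section{Stochastic generalized Nash equilibrium problems under partial-decision
information}\label{sec:setup}
\subsection{Problem setup}
Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\RR^{n_i}$ to solve
\begin{equation}\label{game}
\min_{x_i}\ \EE[f_i(x_i,x_{-i},\xi_i)]+g_i(x_i)\quad\text{s.t.}\quad Ax\le b,
\end{equation}
where $A=[A_1,\dots,A_N]\in\RR^{m\times n}$ and $b=\sum_ib_i$. The data
$f_i,g_i,A_i,b_i$ are private. We write $g(x)=\sum_ig_i(x_i)$,
$\Omega_i=\operatorname{dom}g_i$, $\Omega=\prod_i\Omega_i$ and
$\mc X=\{x\in\Omega:Ax\le b\}$.

\begin{assum}[Cost functions]\label{a1}
Each $g_i$ is convex and lower semicontinuous, and $\Omega_i$ is nonempty and compact.
Each $f_i$ is measurable and integrable, and is convex and continuously differentiable
in $x_i$. Its gradient commutes with the expectation.
\end{assum}
\begin{assum}[Constraint qualification]\label{a2}
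Some point $x^{\rm s}$ in the relative interior of $\Omega$ satisfies
$Ax^{\rm s}\le b$.
\end{assum}

Let $\FF(x)=\col(\EE[\nabla_{x_i}f_i(x,\xi_i)])$ be the pseudogradient. A variational
equilibrium (v-SGNE) is a solution, for $e=0$, of
\begin{equation}\label{vi}
x\in\mc X,\qquad \ip{\FF(x)+e}{y-x}+g(y)-g(x)\ge0\quad\text{for all }y\in\mc X .
\end{equation}

To treat both classes of games in \cite{FG} at once, we write
\[
\nabla_{x_i}f_i(x,\xi_i)=\phi_i\big((x_i,Bx),\xi_i\big),\qquad Bx=\textstyle\sum_jB_jx_j .
\]
Network games correspond to $B=I$, and aggregative games to $B_j=I/N$. Agent $i$ does
not know $Bx$, so it evaluates $\phi_i$ at $w_i=(x_i,u_i)$, where $u_i$ is an estimate.
Let $\phi(w,\xi)=\col(\phi_i(w_i,\xi_i))$, $\Phi(w)=\EE\phi(w,\xi)$ and
$\mc Lx=\col((x_i,Bx))$, so that $\FF=\Phi\circ\mc L$. Let also
$\mathbf A=\operatorname{diag}(A_i)$ and $\mathbf B=\operatorname{diag}(B_i)$.

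\begin{assum}[Strong monotonicity]\label{a3}
$\FF$ is $\eta$-strongly monotone on $\RR^n$, with $\eta>0$. Both $\FF$ and $\Phi$ are
$\ell$-Lipschitz continuous.
\end{assum}
Then \eqref{vi} has a unique solution $X(e)$, and the map $X$ is $1/\eta$-Lipschitz. We
put $x^*=X(0)$ and $w^*=\mc Lx^*$.

\begin{assum}[Graph connectivity]\label{a4}
In round $k$ the agents communicate through a deterministic doubly stochastic matrix
$W_k$, and $\|W_k-\mathbf 1\mathbf 1^\top/N\|\le q<1$.
\end{assum}
For the fixed connected undirected graph of \cite{FG}, with Laplacian $L$ and maximum
degree $d_{\max}$, one can take $W_k=I-L/(2d_{\max})$.

We call $(x^\circ,d^\circ,\lambda^\circ)\in\mc X\times\RR^n\times\RR^m_{\ge0}$ a
\emph{reference triple} if
\begin{equation}\label{ref}
\ip{d^\circ}{y-x^\circ}+g(y)-g(x^\circ)+\ip{\lambda^\circ}{Ay-b}\ge0
\quad\text{for all }y\in\Omega .
\end{equation}

\begin{lemma}\label{mult}
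There is a Borel map $\Lambda$ with $\|\Lambda(d)\|\le C(1+\|d\|)$ such that
$(x^\circ,d,\Lambda(d))$ is a reference triple whenever $x^\circ$ minimizes
$\psi_d=\ip d\cdot+g$ over $\mc X$.
\end{lemma}
\begin{proof}
Let $\mc B$ be a closed ball of $\operatorname{aff}\Omega$, with center $x^{\rm s}$ and
radius $\varrho$, contained in the relative interior of $\Omega$. Then
$\sup_{\mc B}\psi_d-\min_\Omega\psi_d\le C(1+\|d\|)$. For $y\in\Omega$, Hoffman's bound
gives $y'\in\operatorname{aff}\Omega$ with $Ay'\le b$ and
$t:=\|y'-y\|\le C\|[Ay-b]_+\|$. If $t>0$, the point
$(\varrho y'+tx^{\rm s})/(\varrho+t)$ satisfies the shared constraints. It is also a
convex combination of $y$ and $x^{\rm s}+\varrho(y'-y)/t\in\mc B$, with weight at most
$t/\varrho$ on the latter. Hence, for a constant $C_0$,
\[
\min_{\mc X}\psi_d\le\psi_d(y)+C_0(1+\|d\|)\|[Ay-b]_+\|\qquad\text{for all }y\in\Omega .
\]
By the minimax theorem, some $\lambda\ge0$ with $\|\lambda\|\le C_0(1+\|d\|)$ satisfies
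$\min_{y\in\Omega}\{\psi_d(y)+\ip\lambda{Ay-b}\}\ge\min_{\mc X}\psi_d$. Both minima are
continuous in $(d,\lambda)$, so these pairs form a closed set with convex sections.
The least-norm selection is therefore Borel.
\end{proof}
In particular, there is a reference triple $(x^*,\FF(x^*),\lambda^*)$. We fix any such
$\lambda^*$.

\subsection{Approximation scheme}
At iteration $k\ge1$, $M_k$ fresh independent copies $\xi^{k,1},\dots,\xi^{k,M_k}$ of
$\xi=\col(\xi_i)$ are drawn. Agent $i$ sees its own components and can evaluate
\[
F_i^k(w_i)=\frac1{M_k}\sum_{t=1}^{M_k}\phi_i(w_i,\xi_i^{k,t}).
\]
Initial points are deterministic, and $\mc F_k$ is generated by the batches before
iteration $k$.

\begin{assum}[Batch size]\label{a5}
The integers $M_k$ are deterministic, and $M_k\ge ck^a$ for some $c>0$ and $a\ge0$.
\end{assum}
Single samples correspond to $a=0$ and $c=1$, whereas \cite{FG} requires $a>1$. We set
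\[
s=1+a,\qquad \nu=\min\{s/2,1\},\qquad S_k=ck^s/s,\qquad T_k=M_1+\dots+M_k .
\]
If $M_k=\lceil ck^a\rceil$, with $c$ an integer when $a=0$, then $T_k/S_k\to1$.

\begin{assum}[Variance]\label{a6}
There are $\sigma>0$ and $\sigma'\ge0$ such that the error
$\varepsilon(w,\xi)=\phi(w,\xi)-\Phi(w)$ satisfies
$\|\varepsilon(w,\xi)\|_{L^2}\le\sigma+\sigma'\|w-w^*\|$ for all $w$.
\end{assum}
Bounded variance is the case $\sigma'=0$. In \cite{FG} that bound is written on $\mc X$
but applied at the agents' estimates; we state it where it is used.

\section{A forward-backward algorithm with consensus on integrated multipliers}
\label{sec:alg}
In Algorithm~\ref{alg1}, $u_i$ tracks $Bx$ and $v_i$ tracks $Ax-b$. The variable
$\lambda_i$ is a local multiplier and $z_i$ is its time integral, while $\mu_i$ and
$p_i$ predict their next values. The decision responds to the \emph{increment} of
$p_i$. Thus an agent that has used a wrong price compensates for it later, as the
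integrals approach consensus.

\begin{alg}[Fully distributed forward-backward with integrated multipliers]
\label{alg1}\ \\
Initialization: $x_i^1\in\Omega_i$, $u_i^1=NB_ix_i^1$, $v_i^1=N(A_ix_i^1-b_i)$,
$\lambda_i^1=z_i^1=p_i^1=0$.\\
Iteration $k$, with direction $d_i^k$ and parameters $\alpha_k,\beta_k,\kappa_k$:
agent $i$\\
(1) receives $(u_j^k,v_j^k,\lambda_j^k,z_j^k)$ from its neighbors and forms
$(\tilde u_i,\tilde v_i,\tilde\lambda_i,\tilde z_i)
=\sum_j[W_k]_{ij}(u_j^k,v_j^k,\lambda_j^k,z_j^k)$;\\
(2) updates
\begin{align*}
\mu_i^k&=[(1-\kappa_k)\tilde\lambda_i+\beta_k\tilde v_i]_+,\\
p_i^{k+1}&=\tilde z_i+\alpha_k\mu_i^k,\\
x_i^{k+1}&=\operatorname{prox}_{\alpha_kg_i}
 \big[x_i^k-\alpha_kd_i^k-A_i^\top(p_i^{k+1}-p_i^k)\big],\\
u_i^{k+1}&=\tilde u_i+NB_i(x_i^{k+1}-x_i^k),\\
v_i^{k+1}&=\tilde v_i+NA_i(x_i^{k+1}-x_i^k),\\
\lambda_i^{k+1}&=[(1-\kappa_k)\tilde\lambda_i+\beta_kv_i^{k+1}]_+,\\
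z_i^{k+1}&=\tilde z_i+\alpha_k\lambda_i^{k+1}.
\end{align*}
\end{alg}
We write $w_i^k=(x_i^k,u_i^k)$. In aggregative games the message size does not depend
on $N$.

\subsection{Strongly monotone games}
Let $\bar\tau>0$ be the constant of Lemma~\ref{fund}. It depends only on $N$, $q$,
$\|\mathbf A\|$ and $\|\mathbf B\|$.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a6} hold. Run Algorithm~\ref{alg1} with
\[
d_i^k=F_i^k(w_i^k),\qquad \alpha_k=\frac s{\eta k},\qquad \beta_k=\beta_1k^\nu,\qquad
\kappa_k=\min\{1,2s/k\},
\]
where $\beta_1>0$ is arbitrary if $a<1$, and $0<\beta_1<\eta\bar\tau/s$ if $a\ge1$.
Then, a.s., $\|x^k-x^*\|=o(k^{-\gamma})$ for every $\gamma<\nu$, and $u_i^k\to Bx^*$ for
every $i$. Moreover,
\begin{equation}\label{main}
\|x^k-x^*\|_{L^2}\le\frac{\sigma}{\eta\sqrt{S_k}}+\frac Ck\qquad\text{for all }k\ge1 .
\end{equation}
The constant $C$ depends only on $N,q,\eta,\ell,\sigma,\sigma',a,c,\beta_1$ and on upper
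bounds for $\|A_i\|$, $\|B_i\|$, $\|b_i\|$, $\max_\Omega\|x\|$ and $\|\lambda^*\|$. It
does not depend on the dimensions $n$ and $m$.
\end{theorem}
\begin{proof}See Section~\ref{sec:p1}.\end{proof}

\subsection{Optimality}
We call a method \emph{first-order} if it has the following form. Each agent stores
vectors of $\RR^n$ and $\RR^m$, initially only $0$ and $b_i$. Between rounds it may,
any number of times, form linear combinations, extract or embed blocks, and apply
$A_i$, $A_i^\top$, $[\cdot]_+$, $\operatorname{prox}_{\alpha g_i}$ or its sample
gradient to stored vectors. In a round it may send all its vectors to its neighbors.
Its output is a block of a stored vector. Algorithm~\ref{alg1} and the algorithms of
\cite{FG} for network games have this form when started at zero.

\begin{proposition}\label{lower}
(i) For all $N,\eta,\sigma$ there is a family of games satisfying Assumptions
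\ref{a1}--\ref{a3} and \ref{a6}, with uniformly bounded data, on which every estimator
of $x^*$ from $T$ samples has worst-case mean-square error at least
$\sigma^2/(\eta^2T+\pi^2\sigma^2/N)$.

(ii) For every $k$ there is a noiseless two-agent game satisfying Assumptions
\ref{a1}--\ref{a3}, with $\eta=\ell=1$, unit balls $\Omega_i$, $\|A_i\|\le2$, $b_i=0$ and
$\|\lambda^*\|\le1$, on which every first-order method has error at least
$1/(\sqrt8(k+1))$ after $k$ rounds.
\end{proposition}
\begin{proof}See Section~\ref{sec:hard}.\end{proof}

\begin{remark}
Let $M_k=\lceil k^a\rceil$. For $a<1$, \eqref{main} gives accuracy $\epsilon$ with
$(1+o(1))\sigma^2/(\eta\epsilon)^2$ samples, which no centralized estimator can improve
in the worst case. For $a=1$, it gives $O(\epsilon^{-2})$ samples and
$O(\epsilon^{-1})$ rounds, both of optimal order. For $a>1$, the regime of \cite{FG},
communication is the bottleneck and the extra samples do not improve the worst-case
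order.
\end{remark}

\subsection{Merely monotone games}
Strong monotonicity can be traded for iterative Tikhonov regularization \cite{KNS13}.
Related results for shared constraints assume full-decision information \cite{FGmono}
or are centralized \cite{TH}.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a6} hold, except that $\FF$ is only monotone, and let
$x^*$ denote the v-SGNE of least norm. Put $\eta_k=2^{-j/8}$ for $2^j\le k<2^{j+1}$. Run
Algorithm~\ref{alg1} with $d_i^k=F_i^k(w_i^k)+\eta_kx_i^k$, $\alpha_k=k^{-3/4}$,
$\beta_k=k^{1/2}$ and $\kappa_k=\min\{1,2\eta_k\alpha_k\}$. Then $x^k\to x^*$ a.s.
\end{theorem}
\begin{proof}See Section~\ref{sec:p2}.\end{proof}

\section{Recovering the centralized estimator}\label{sec:eff}
The bound \eqref{main} is sharp in the worst case, but on a given game a coordinator
may do better. We close this gap under a local assumption that does not involve the
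constraints.

\begin{assum}[Regularity at the equilibrium]\label{a7}
$\FF$ is differentiable at $x^*$, with Jacobian $J$, and
$\|\varepsilon(w,\xi)-\varepsilon(w^*,\xi)\|_{L^2}\to0$ as $w\to w^*$.
\end{assum}
A bar denotes the time average $\bar h^k=T_k^{-1}\sum_{t\le k}M_th^t$, with
$\bar h^0=0$. Let $e^k$ be the mean of $\varepsilon(w^*,\xi)$ over batch $k$. Then
$\bar e^k$ is the mean of $T_k$ independent copies of $\varepsilon(w^*,\xi)$, whose
covariance we denote by $\Sigma$.

\begin{alg}[Corrected forward-backward]\label{alg2}\ \\
Let $\omega=(1+\nu)/2$ and $r_k=k^{1/4}$. Iteration $k$: agent $i$\\
(1) performs iteration $k$ of Algorithm~\ref{alg1} as in Theorem~\ref{th1}, and keeps
the averages $\bar w_i^k$ and $\bar d_i^k$;\\
(2) performs iteration $k$ of a second copy of Algorithm~\ref{alg1}, whose decision and
estimate are $w_i'^k=(y_i^k,u_i'^k)$, with parameters $\alpha_k'=k^{-\omega}/\eta$,
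$\beta_k$, $\kappa_k'=\min\{1,2k^{-\omega}\}$ and direction
\[
d_i'^k=\Big(1-\frac1{r_k}\Big)\bar d_i^{k-1}
+\frac1{r_k}F_i^k\big(\bar w_i^{k-1}+r_k(w_i'^k-\bar w_i^{k-1})\big).
\]
\end{alg}
The two copies share the batch and the communication round. Stretching the argument by
$r_k$ and dividing the value by $r_k$ preserves the monotonicity and Lipschitz
constants, while it divides the fresh noise by $r_k$.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a7} hold with $M_k=\lceil ck^a\rceil$ and $0\le a<1$.
Then the sequence $(y^k)$ of Algorithm~\ref{alg2} converges a.s.\ to $x^*$, and
\begin{equation}\label{equiv}
T_k\,\EE\|y^k-X(\bar e^k)\|^2\to0 .
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:an2}.\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th3}, let $G\sim\mc N(0,\Sigma)$.

(i) Suppose that $x\mapsto\phi(\mc Lx,\xi)$ is Lipschitz on $\Omega$ with a
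square-integrable constant. Let $x^k_{\rm SAA}$ be a measurably chosen v-SGNE of the
game in which expectations are replaced by averages over all $T_k$ samples. Then
$\sqrt{T_k}(y^k-x^k_{\rm SAA})\to0$ in probability.

(ii) If $X$ has directional derivatives $X'(\cdot)$ at $0$, then
$\sqrt{T_k}(y^k-x^*)\to X'(G)$ in law, and $T_k\EE\|y^k-x^*\|^2\to\EE\|X'(G)\|^2$.

(iii) The hypothesis of (ii) holds whenever the $g_i$ are indicators of polytopes. Then
$X'(e)$ is the solution $h$ of $0\in Jh+e+\mathrm N_{\mc K}(h)$, where
$\mathrm N_{\mc K}$ is the normal cone to the critical cone
$\mc K=\mathrm T_{\mc X}(x^*)\cap\FF(x^*)^\perp$.
\end{corollary}
\begin{proof}See Section~\ref{sec:an2}.\end{proof}

\begin{remark}
If $X$ is differentiable at $0$, the limit is Gaussian with covariance
$\nabla X(0)\Sigma\nabla X(0)^\top$. Under the smoothness assumptions of \cite{DR,DDJ},
this is the local asymptotic minimax bound for centralized estimators. Otherwise the
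limit need not be Gaussian. For $f_i=x_i^2/2+\xi_ix_i$ on $[-1,1]$, with centered $\xi$
and the constraint $x_1+x_2\le0$, it is the projection of $-G$ onto a half-plane. In
such cases we claim equivalence with the centralized estimator, not local minimax
optimality.
\end{remark}

\section{Convergence analysis: A fundamental lemma}\label{sec:lemma}
This section is deterministic, and the directions $d^k$ are arbitrary. By \eqref{mix}
and induction,
\begin{equation}\label{track}
\avg(u^k)=Bx^k,\qquad \avg(v^k)=Ax^k-b,\qquad \|w^k-\mc Lx^k\|=\|(u^k)^\perp\| .
\end{equation}
Since $x^k\in\Omega$, the whole state at any fixed time is bounded by a constant that
does not depend on the directions. Define
\[
\tau_k=\alpha_k\beta_k,\qquad \delta^k=p^k-\mathbf 1\otimes\avg(z^k),\qquad
\hat x^k=x^k+\mathbf A^\top\delta^k .
\]
With $\vartheta=(1-q)/2$, we measure the disagreement by
\[
D_k=\|(u^k)^\perp\|+\vartheta\|(v^k)^\perp\|
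+\vartheta^2\frac{\|(\lambda^k)^\perp\|}{\beta_k}
+\vartheta^3\frac{\|(z^k)^\perp\|}{\tau_k}+\vartheta^4\frac{\|\delta^k\|}{\tau_k}.
\]
Given a reference triple and a constant $K$, let
\[
V_k=\|\hat x^k-x^\circ\|^2
+\frac{\alpha_k}{N\beta_k}\|\lambda^k-\mathbf 1\otimes\lambda^\circ\|^2+K\tau_kD_k^2 .
\]

\begin{lemma}\label{fund}
There are $K\ge1$ and $\bar\tau\in(0,1]$, depending only on
$N,q,\|\mathbf A\|,\|\mathbf B\|$, with the following property. Let
$\alpha_k=\alpha_1k^{-\theta_1}$ and $\beta_k=\beta_1k^{\theta_2}$, with
$0<\theta_2\le\theta_1$ and $\lim_k\tau_k<\bar\tau$. Let
$\kappa_k=\min\{1,2\eta_k\alpha_k\}$ with $0<\eta_k\le\ell$. Then there are $k_0$ and
$C$, depending in addition only on $\ell,\alpha_1,\beta_1,\theta_1,\theta_2$, such that
for all $k\ge k_0$ and all reference triples,
\begin{equation}\label{compare}
\|x^k-x^\circ\|^2\le(1+\tau_k)V_k\le2V_k .
\end{equation}
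If, moreover, $H$ is $\eta_k$-strongly monotone and $\ell$-Lipschitz, and
$\zeta\in\RR^n$ and $\rho\ge0$ satisfy
\begin{equation}\label{hyp}
\|d^k-\zeta-H(x^k)+H(x^\circ)-d^\circ\|\le\ell\|(u^k)^\perp\|+\rho,
\end{equation}
then
\begin{equation}\label{key}
\begin{aligned}
V_{k+1}+\tau_kD_k^2\le{}&\Big(1-\kappa_k+C\frac{\alpha_k}{\beta_k}\Big)V_k
-2\alpha_k\ip\zeta{x^k-x^\circ}+2\alpha_k\rho\|x^k-x^\circ\|\\
&+(1+C\tau_k)\alpha_k^2(\|\zeta\|+\rho)^2
+\kappa_k\frac{\alpha_k}{\beta_k}\|\lambda^\circ\|^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and mark time $k+1$ by $+$. Let $\Delta=x^+-x$,
$U=D+\|\Delta\|$ and $\lambda_{\rm a}=\avg(\lambda^+)\ge0$. The constants $\hat C$ and
$C_1,\dots,C_4$ depend only on $N,q,\|\mathbf A\|,\|\mathbf B\|$. We take $k$ so large
that $\tau\le\bar\tau$ and $\kappa=2\eta_k\alpha$.

\emph{Step 1: disagreement.} By \eqref{mix},
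\begin{align*}
\|u^{+\perp}\|&\le q\|u^\perp\|+N\|\mathbf B\|\|\Delta\|,&
\|v^{+\perp}\|&\le q\|v^\perp\|+N\|\mathbf A\|\|\Delta\|,\\
\|\lambda^{+\perp}\|/\beta&\le q\|\lambda^\perp\|/\beta+\|v^{+\perp}\|,&
\|z^{+\perp}\|/\tau&\le q\|z^\perp\|/\tau+\|\lambda^{+\perp}\|/\beta .
\end{align*}
Also $\delta^+=z^{+\perp}+\alpha(\mu-\lambda^+)$ and
$\|\mu-\lambda^+\|\le\beta N\|\mathbf A\|\|\Delta\|$, so
\[
\|\delta^+\|/\tau\le\|z^{+\perp}\|/\tau+N\|\mathbf A\|\|\Delta\| .
\]
Let $D_+$ be the sum of these five left sides with weights
$1,\vartheta,\dots,\vartheta^4$. Then $D_+\le qD+\vartheta D_++\hat C\|\Delta\|$, that is,
\[
D_+\le\tfrac{2q}{1+q}D+\hat C\|\Delta\|\le\hat CU .
\]
Let $q_1$ be the midpoint of $[\frac{2q}{1+q},1]$. We have
$D_{k+1}\le(\tau_k/\tau_{k+1})D_+$ and $\tau_k/\tau_{k+1}\to1$. So, for large $k$,
$D_{k+1}\le q_1D+\hat C\|\Delta\|$, and by convexity
\begin{equation}\label{D}
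D_{k+1}^2\le q_1D^2+C_1\|\Delta\|^2 .
\end{equation}
Furthermore, $\|\hat x-x\|\le C_2\tau D$ and $\|\hat x^+-x^+\|\le\hat C\tau U$. Young's
inequality gives $\|x-x^\circ\|^2\le(1+\tau)(\|\hat x-x^\circ\|^2+C_2^2\tau D^2)$. This
proves \eqref{compare} for any $K\ge C_2^2$.

\emph{Step 2: primal update.} For some $g'\in\partial g(x^+)$ we have
$\Delta=-\alpha(d+g')-\mathbf A^\top(p^+-p)$. Since
$\avg(z^+)=\avg(z)+\alpha\lambda_{\rm a}$, the virtual iterate sees only the average
multiplier:
\[
\hat x^+-\hat x=-\alpha(d+g'+A^\top\lambda_{\rm a}).
\]
By convexity of $g$, \eqref{ref} and $\ip{\lambda_{\rm a}}{Ax^\circ-b}\le0$,
\[
\ip{g'+A^\top\lambda_{\rm a}}{x^+-x^\circ}\ge-\ip{d^\circ}{x^+-x^\circ}
+\ip{\lambda_{\rm a}-\lambda^\circ}{Ax^+-b}.
\]
We insert both relations into the identity
\[
\|\hat x^+-x^\circ\|^2=\|\hat x-x^\circ\|^2+2\ip{\hat x^+-\hat x}{x^+-x^\circ}
-\|x^+-\hat x\|^2+\|\hat x^+-x^+\|^2 .
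\]
By Step 1, the last two terms sum to at most $-\|\Delta\|^2+\hat C\tau U^2$. Hence
\begin{equation}\label{primal}
\|\hat x^+-x^\circ\|^2\le\|\hat x-x^\circ\|^2-2\alpha\ip{d-d^\circ}{x^+-x^\circ}
-2\alpha\ip{\lambda_{\rm a}-\lambda^\circ}{Ax^+-b}-\|\Delta\|^2+\hat C\tau U^2 .
\end{equation}

\emph{Step 3: dual update.} Write $\boldsymbol\lambda^\circ=\mathbf 1\otimes\lambda^\circ$.
The projection inequality gives
\[
\|\lambda^+-\boldsymbol\lambda^\circ\|^2\le
\|(1-\kappa)\tilde\lambda-\boldsymbol\lambda^\circ\|^2
+2\beta\ip{v^+}{\lambda^+-\boldsymbol\lambda^\circ}.
\]
By convexity and \eqref{mix}, the first term on the right is at most
$(1-\kappa)\|\lambda-\boldsymbol\lambda^\circ\|^2+\kappa N\|\lambda^\circ\|^2$. By
\eqref{track}, the inner product equals
$N\ip{Ax^+-b}{\lambda_{\rm a}-\lambda^\circ}+\ip{v^{+\perp}}{\lambda^{+\perp}}$, and
$\ip{v^{+\perp}}{\lambda^{+\perp}}\le\hat C\beta U^2$ by Step 1. Therefore
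\begin{equation}\label{dual}
\frac\alpha{N\beta}\|\lambda^+-\boldsymbol\lambda^\circ\|^2\le
\frac{(1-\kappa)\alpha}{N\beta}\|\lambda-\boldsymbol\lambda^\circ\|^2
+\kappa\frac\alpha\beta\|\lambda^\circ\|^2
+2\alpha\ip{\lambda_{\rm a}-\lambda^\circ}{Ax^+-b}+\hat C\tau U^2 .
\end{equation}

\emph{Step 4: the direction.} Split $x^+-x^\circ=(x-x^\circ)+\Delta$. By \eqref{hyp} and
the properties of $H$,
\begin{equation}\label{dir}
\begin{aligned}
-2\alpha\ip{d-d^\circ}{x^+-x^\circ}\le{}&-\kappa\|x-x^\circ\|^2
+2\alpha\ell U(\|x-x^\circ\|+U)\\
&-2\alpha\ip\zeta{x-x^\circ}+2\alpha\rho\|x-x^\circ\|+2\alpha(\|\zeta\|+\rho)\|\Delta\| .
\end{aligned}
\end{equation}
Since $\|x-\hat x\|\le C_2U$ and $\kappa\le2\alpha\ell$, the first line on the right is
at most
\[
-\kappa\|\hat x-x^\circ\|^2+\hat C\alpha\ell U(\|\hat x-x^\circ\|+U)
\le(-\kappa+C\alpha/\beta)\|\hat x-x^\circ\|^2+\tau U^2
\]
for large $k$. Here we used Young's inequality, $\alpha^2/\tau=\alpha/\beta$, and
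$\alpha/\tau=1/\beta\to0$.

\emph{Step 5: summation.} Add \eqref{primal}, \eqref{dual} and $K\tau$ times \eqref{D},
and use \eqref{dir}. The terms in $Ax^+-b$ cancel. The left side is at least $V_{k+1}$,
because $\alpha_k/\beta_k$ and $\tau_k$ are nonincreasing. The terms in $U^2$ total at
most $C_3\tau(D^2+\|\Delta\|^2)$. Choose
\[
K=\max\Big\{C_2^2,\frac{2(C_3+1)}{1-q_1}\Big\},\qquad C_4=C_3+KC_1,\qquad
\bar\tau=\min\Big\{1,\frac1{2C_4}\Big\}.
\]
Once $\kappa\le(1-q_1)/2$, the coefficient of $\tau D^2$ is
$C_3+Kq_1\le K(1-\kappa)-1$. The terms in $\Delta$ are
\[
2\alpha(\|\zeta\|+\rho)\|\Delta\|-(1-C_4\tau)\|\Delta\|^2
\le(1+2C_4\tau)\alpha^2(\|\zeta\|+\rho)^2 .
\]
This is \eqref{key}.
\end{proof}

\section{Convergence analysis for Algorithm~\ref{alg1}}\label{sec:an1}
Let $\zeta^k=F^k(w^k)-\Phi(w^k)$, where $F^k=\col(F_i^k)$. Then
\begin{equation}\label{noise}
\EE_k\zeta^k=0,\qquad \EE_k\|\zeta^k\|^2\le\frac{(\sigma+\sigma'\|w^k-w^*\|)^2}{M_k},
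\qquad \|w^k-w^*\|\le C\|x^k-x^*\|+D_k .
\end{equation}
All recursions below are stated for $k$ beyond a deterministic threshold.

\subsection{Proof of Theorem~\ref{th1}}\label{sec:p1}
Here $\tau_k=(s\beta_1/\eta)k^{\nu-1}$, so $\lim_k\tau_k<\bar\tau$. Apply
Lemma~\ref{fund} with the triple $(x^*,\FF(x^*),\lambda^*)$, $\eta_k=\eta$, $H=\FF$,
$\zeta=\zeta^k$ and $\rho=0$. Condition \eqref{hyp} follows from \eqref{track}. By
\eqref{noise}, Young's inequality and \eqref{compare},
\[
\alpha_k^2\EE_k\|\zeta^k\|^2\le(1+\tau_k)\frac{\alpha_k^2\sigma^2}{M_k}
+C\frac{\alpha_k}{\beta_k}(V_k+D_k^2),
\]
and $\alpha_k/\beta_k=o(\tau_k)$. Put $\Gamma=s\sigma^2/(c\eta^2)$, so that
$\Gamma k^{-s}=\sigma^2/(\eta^2S_k)$ and
$\alpha_k^2\sigma^2/M_k\le s\Gamma k^{-1-s}$. Since $2\nu\le s$, we have
$\tau_kk^{-s}\le Ck^{-1-\nu}$. Thus \eqref{key} gives
\begin{equation}\label{rec}
\EE_kV_{k+1}+\tfrac12\tau_kD_k^2\le\Big(1-\frac{2s}k+Ck^{-1-\nu}\Big)V_k
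+s\Gamma k^{-1-s}+Ck^{-2-\nu}.
\end{equation}
The last two terms are $O(k^{-1-2\nu})$, so (R1) gives $\EE V_k\le Ck^{-2\nu}$.

To obtain the exact constant, let $t_k=\EE V_k-\Gamma k^{-s}$. We have
$(1-s/k)k^{-s}\le(k+1)^{-s}$, and $k^{-1-3\nu}\le k^{-2-\nu}$ because $\nu\ge1/2$. Hence
\eqref{rec} implies
\[
t_{k+1}\le(1-2s/k)t_k+Ck^{-2-\nu}.
\]
Since $2s>1+\nu$, (R1) gives $t_k\le Ck^{-1-\nu}$. By \eqref{compare},
\[
\EE\|x^k-x^*\|^2\le\Gamma k^{-s}+Ck^{-1-\nu}.
\]
The last term is $Ck^{-s/2}k^{-1}$ if $s\le2$, and $Ck^{-2}$ if $s\ge2$. In both cases
the right side is at most $(\sqrt\Gamma k^{-s/2}+C/k)^2$ for a larger $C$. The finitely
many initial indices are covered by the boundedness of $\Omega$. The thresholds, the
constants and the bound on the initial value of $V_k$ involve only the quantities
listed in the theorem. This proves \eqref{main}.

Finally, let $0<\theta<2\nu$. Multiplying \eqref{rec} by $(k+1)^\theta$ gives
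\[
\EE_k[(k+1)^\theta V_{k+1}]+\tfrac12k^\theta\tau_kD_k^2\le k^\theta V_k+Ck^{\theta-1-2\nu}.
\]
By (R2),
\begin{equation}\label{as}
k^\theta V_k\to0\ \text{ a.s.},\qquad \sum_kk^\theta\tau_k\EE D_k^2<\infty .
\end{equation}
The a.s.\ rate follows from \eqref{compare}. Since $1-\nu<2\nu$, we also get
$D_k^2\le V_k/\tau_k\to0$, a.s.\ and in mean. Hence $w^k\to w^*$ a.s.\ and in $L^2$.
\qed

\subsection{Proof of Theorem~\ref{th2}}\label{sec:p2}
The set of v-SGNEs is nonempty, compact and convex. Let $x^\circ_j$ solve \eqref{vi}
with $e=0$ and with $\FF$ replaced by $H_j=\FF+2^{-j/8}\mathrm{Id}$. Adding the
inequalities for $x_j^\circ$ and $x^*$ gives $\ip{x_j^\circ}{x^*-x_j^\circ}\ge0$, so
$\|x_j^\circ\|\le\|x^*\|$. Every cluster point of $(x_j^\circ)$ is a v-SGNE. Hence
$x_j^\circ\to x^*$.

Lemma~\ref{mult} provides reference triples
$(x_j^\circ,H_j(x_j^\circ),\lambda_j^\circ)$ with bounded multipliers. Let $V_k^j$ be the
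corresponding function $V_k$. Apply Lemma~\ref{fund} with $H=H_j$, $\rho=0$ and $\ell+1$
in place of $\ell$. Since $1/\beta_k=o(\eta_k)$, for $2^j\le k<2^{j+1}$ we get
\begin{equation}\label{block}
V^j_{k+1}\le(1-\eta_k\alpha_k)V_k^j+\chi_k+Ck^{-3/2}(1+\|\zeta^k\|^2),\qquad
\chi_k=-2\alpha_k\ip{\zeta^k}{x^k-x_j^\circ}.
\end{equation}
The first inequality of Step 1 shows that $(w^k)$ is uniformly bounded, so
$\EE_k\|\zeta^k\|^2\le C$. Therefore the martingale $\sum_k\chi_k$ and the series
$\sum_kk^{-3/2}(1+\|\zeta^k\|^2)$ converge a.s.

Let $I_j$ and $O_j$ be the values of $V_k^j$ at $k=2^j$ and $k=2^{j+1}$. Iterating
\eqref{block}, and then changing the triple, we obtain
\[
\EE O_j\le\exp(-2^{j/8}/2)\,\EE I_j+C2^{-j/2},\qquad
I_{j+1}\le2O_j+2\|x^\circ_{j+1}-x_j^\circ\|^2+C2^{-j}.
\]
Thus $\EE I_j$ is bounded and $\sum_j\EE O_j<\infty$. It follows that $O_j\to0$ and
$I_j\to0$ a.s. By \eqref{block}, within block $j$ the value $V_k^j$ exceeds $I_j$ by at
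most a sum of terms, from index $2^j$ on, of the two convergent series. Hence its
maximum over the block tends to zero a.s. Now \eqref{compare} and $x_j^\circ\to x^*$
complete the proof. \qed

\section{Convergence analysis for Algorithm~\ref{alg2}}\label{sec:an2}
In this section $\nu=s/2\in[1/2,1)$, $M_k\asymp k^{s-1}$ and $T_k\asymp k^{2\nu}$. Let
\[
R(h)=\FF(x^*+h)-\FF(x^*)-Jh .
\]
The ratio $\|R(h)\|/\|h\|$ is bounded and tends to zero with $h$. Call a random sequence
$(h_k)$ \emph{regular} if $(k^{2\nu}\|h_k\|^2)$ is UI. For such a sequence and
deterministic $1\le\varrho_k=o(k^\nu)$, we have $\varrho_kh_k\to0$ in probability.
Therefore
\begin{equation}\label{rem}
\|R(\varrho_kh_k)/\varrho_k\|_{L^2}=o(k^{-\nu}).
\end{equation}
We first describe the averages of the first copy.

\begin{lemma}\label{pilot}
The sequences $(\bar e^k)$ and $(\bar x^k-x^*)$ are regular,
$\|\bar D^k\|_{L^2}=o(k^{-\nu})$, and
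\begin{equation}\label{expand}
\bar d^k=\FF(x^*)+J(\bar x^k-x^*)+\bar e^k+Q^k,\qquad \|Q^k\|_{L^2}=o(k^{-\nu}).
\end{equation}
\end{lemma}
\begin{proof}
Let $G_t$ be $t^{-1/2}$ times a sum of $t$ independent copies of
$\varepsilon(w^*,\xi)$. Then $\|G_t\|^2$ converges in law to $\|G\|^2$ and has the same
mean, so it is UI. Thus $(\bar e^k)$ is regular and $(M_k\|e^k\|^2)$ is UI. The function
$w\mapsto\|\varepsilon(w,\xi)-\varepsilon(w^*,\xi)\|_{L^2}^2$ tends to zero at $w^*$ and
grows at most quadratically. Since $w^k\to w^*$ in $L^2$,
\begin{equation}\label{cont}
M_k\EE\|\zeta^k-e^k\|^2\to0 .
\end{equation}
Hence $(M_k\|\zeta^k\|^2)$ is UI.

Multiply \eqref{key}, as used in Section~\ref{sec:p1}, by $(k+1)^s$. The result is the
recursion of Lemma~\ref{ui}, with
\[
Z_k=k^sV_k,\qquad \chi_k=-2(k+1)^s\alpha_k\ip{\zeta^k}{x^k-x^*},\qquad
Y_k=C(1+M_k\|\zeta^k\|^2).
\]
Therefore $(x^k-x^*)$ is regular.

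For any sequence, $k^\nu\bar h^k=\sum_{t\le k}c_{kt}\,t^\nu h^t$ with
$c_{kt}=k^\nu M_tt^{-\nu}/T_k\le Ck^{-\nu}t^{\nu-1}$. These weights have bounded sums and
tend to zero for fixed $t$. So averaging preserves the order $o(k^{-\nu})$ in $L^2$. By
Jensen's inequality it also preserves regularity, since the convex hull of a UI family
is UI. In particular, $(\bar x^k-x^*)$ is regular.

Taking $\theta=\nu$ in \eqref{as} gives $\sum_tM_t\EE D_t^2<\infty$. By the
Cauchy--Schwarz inequality, for every $t_0$,
\[
\limsup_k\sqrt{T_k}\,\|\bar D^k\|_{L^2}\le\Big(\sum_{t>t_0}M_t\EE D_t^2\Big)^{1/2},
\]
so $\|\bar D^k\|_{L^2}=o(k^{-\nu})$. Finally, $Q^k$ is the time average of
\[
R(x^t-x^*)+\big(\Phi(w^t)-\FF(x^t)\big)+(\zeta^t-e^t).
\]
The first term is handled by \eqref{rem}, and the second is bounded by $\ell D_t$. The
third is a martingale difference. By \eqref{cont}, its average has second moment
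$T_k^{-2}\sum_{t\le k}M_t^2\EE\|\zeta^t-e^t\|^2=o(1/T_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Primes refer to the second copy. Since $\nu<\omega<1$, we have $\tau_t'\to0$, so
Lemma~\ref{fund} applies to it.

\emph{Step 1: a recursion around a frozen target.} Let $e^\circ$ be square integrable
and $\mc F_j$-measurable. Take the triple $x^\circ=X(e^\circ)$,
$d^\circ=\FF(x^\circ)+e^\circ$, $\lambda^\circ=\Lambda(d^\circ)$. Then
$\|x^\circ-x^*\|\le\|e^\circ\|/\eta$ and $\|\lambda^\circ\|\le C(1+\|e^\circ\|)$. For
$t\ge j$, the map
\[
H_t(y)=(1-r_t^{-1})\bar d^{t-1}+r_t^{-1}\FF\big(\bar x^{t-1}+r_t(y-\bar x^{t-1})\big)
\]
is $\eta$-strongly monotone and $\ell$-Lipschitz. Let $\zeta'^t=d'^t-\EE_td'^t$. By
\eqref{track},
\[
\|d'^t-\zeta'^t-H_t(y^t)\|\le\ell\|(u'^t)^\perp\|+\ell\bar D^{t-1}.
\]
So \eqref{hyp} holds with $\rho_t=\|H_t(x^\circ)-d^\circ\|+\ell\bar D^{t-1}$. By
Assumption~\ref{a6},
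\[
\EE_t\|\zeta'^t\|^2\le C\big(t^{1/2-s}+\|\bar w^{t-1}-w^*\|^2+\|e^\circ\|^2+V_t'/\tau_t'\big).
\]
Insert this into \eqref{key}. Use $\alpha_t'^2/\tau_t'=\alpha_t'/\beta_t=o(t^{-\omega})$
and $2\alpha_t'\rho_t\|y^t-x^\circ\|\le t^{-\omega}(V_t'/2+C\rho_t^2)$. We obtain
\begin{equation}\label{rec2}
\EE_tV_{t+1}'\le(1-t^{-\omega})V_t'+Ct^{-\omega}(\rho_t^2+P_t),
\end{equation}
where
\[
P_t=t^{-\omega}\big(t^{1/2-s}+t^{-\nu}+\|\bar w^{t-1}-w^*\|^2+\|e^\circ\|^2\big).
\]
Neither $C$ nor the threshold on $t$ depends on $e^\circ$. By Lemma~\ref{pilot},
$\|\bar w^t-w^*\|_{L^2}=O(t^{-\nu})$. Since $\omega>\nu\ge1/2$, it follows that
$\EE P_t=o(t^{-s})$ whenever $\EE\|e^\circ\|^2=O(t^{-s})$.

When \eqref{expand} is substituted into $H_t(x^\circ)-d^\circ$, the terms containing $J$
cancel. With $h_t=x^\circ-x^*-(1-r_t^{-1})(\bar x^{t-1}-x^*)$, we find
\begin{equation}\label{mismatch}
H_t(x^\circ)-d^\circ=(1-r_t^{-1})(\bar e^{t-1}+Q^{t-1})-e^\circ
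+r_t^{-1}R(r_th_t)-R(x^\circ-x^*).
\end{equation}

\emph{Step 2: almost sure convergence.} Take $e^\circ=0$. By \eqref{mismatch} and
Lemma~\ref{pilot}, $\EE\rho_t^2=O(t^{-s})$. Then \eqref{rec2} and (R1) give
$\EE V_t'=O(t^{-s})$. Since $\sum_tt^{-\omega-s}<\infty$, (R2) gives $y^t\to x^*$ a.s.

\emph{Step 3: equivalence.} Given a large $k$, take
$j=k-\lfloor k^{(1+\omega)/2}\rfloor$ and $e^\circ=\bar e^{j-1}$. Since $k-j=o(k)$, we
have, uniformly in $j-1\le t\le k$,
\begin{equation}\label{drift}
\EE\|\bar e^t-e^\circ\|^2=\operatorname{tr}\Sigma\,(T_{j-1}^{-1}-T_t^{-1})=o(k^{-s}).
\end{equation}
Let $t(k)\in[j,k]$ maximize $\EE\rho_t^2$. As sequences in $k$, both $x^\circ-x^*$ and
$h_{t(k)}$ are regular by Lemma~\ref{pilot}, and $r_{t(k)}=o(k^\nu)$. So \eqref{rem}
applies to both remainders in \eqref{mismatch}. The other terms have norm at most
\[
\|\bar e^{t-1}-e^\circ\|+\|\bar e^{t-1}\|/r_t+\|Q^{t-1}\|,
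\]
which is $o(k^{-\nu})$ in $L^2$, as is $\bar D^{t-1}$. Hence
$\max_{j\le t\le k}\EE(\rho_t^2+P_t)=o(k^{-s})$.

Comparing with the triple of Step 2 shows that $\EE V_j'=O(1)$ for the present triple.
Iterating \eqref{rec2} from $j$ to $k$ gives
\[
\EE V_k'\le C\exp(-k^{(1-\omega)/2})+C\max_{j\le t\le k}\EE(\rho_t^2+P_t)=o(k^{-s}).
\]
By \eqref{compare}, $\EE\|y^k-X(e^\circ)\|^2=o(k^{-s})$. By \eqref{drift} and the
Lipschitz continuity of $X$, we may replace $e^\circ$ by $\bar e^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $E_k(x)$ be the mean of $\varepsilon(\mc Lx,\xi)$ over the $T_k$ samples. Then
$x^k_{\rm SAA}=X(E_k(x^k_{\rm SAA}))$ and $E_k(x^*)=\bar e^k$. A class of
square-integrable functions that is Lipschitz in a bounded finite-dimensional
parameter, with a square-integrable constant, is Donsker \cite[Example 19.7]{vdV}. So
$\sup_\Omega\|E_k\|\to0$ in probability, and $\sqrt{T_k}E_k$ is asymptotically
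equicontinuous. It follows that $x^k_{\rm SAA}\to x^*$ and
$\sqrt{T_k}(E_k(x^k_{\rm SAA})-\bar e^k)\to0$ in probability. Now use \eqref{equiv} and
the Lipschitz continuity of $X$.

(ii) A Lipschitz, directionally differentiable map on $\RR^n$ satisfies
$X(e)=x^*+X'(e)+o(\|e\|)$, with $X'$ continuous and positively homogeneous. The limit law
follows from the central limit theorem and \eqref{equiv}. The second moments converge
because $(X(\bar e^k)-x^*)$ is regular.

(iii) For a polyhedron $\mc X$ and small $(h,v)$, the relation
$-\FF(x^*)+v\in\mathrm N_{\mc X}(x^*+h)$ is equivalent to $v\in\mathrm N_{\mc K}(h)$
\cite[Lemma 2E.4]{DoR}. Thus, for small $e$, $h=X(e)-x^*$ solves the stated inclusion
with $e+R(h)=e+o(\|e\|)$ in place of $e$. Since $J+J^\top\succeq2\eta I$, the solution
map of that inclusion is single-valued, Lipschitz and positively homogeneous. The claim
follows.
\end{proof}

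\section{Worst-case examples}\label{sec:hard}
Both examples follow standard patterns. The first is a Gaussian location model. The
second is a chain of the kind used in \cite{AS,OX}.

\begin{proof}[Proof of Proposition~\ref{lower}]
(i) Let $g_i$ be the indicator of $[-1,1]$, $f_i=\eta x_i^2/2-\xi_ix_i$, $A=0$ and $b=0$.
Let $\xi\sim\mc N(\eta\theta,\sigma^2I/N)$ with $\theta\in[-1,1]^N$, so that $x^*=\theta$.
Give the coordinates $\theta_i$ independent priors with density $\cos^2(\pi\theta_i/2)$,
whose Fisher information is $\pi^2$. The samples carry information $TN\eta^2/\sigma^2$
on each coordinate. By the van Trees inequality \cite{GL}, the Bayes risk of each
coordinate is at least the reciprocal of the sum of these two numbers. Summing over $i$
gives the bound.

(ii) Let $n=2k+2$ and $\theta=n^{-1/2}$. Label the coordinates of $x$ as
$y_0,\dots,y_{n-1}$. Agent 1 owns the even ones and agent 2 the odd ones. Let $g_i$ be
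the indicator of the unit ball, $f_1=\|x_1\|^2/2-\theta y_0$ and $f_2=\|x_2\|^2/2$. The
shared constraints are $y_{j-1}-y_j\le0$ for $j=1,\dots,n-1$. The KKT conditions hold
with $y_j^*=\theta/n$ and $\lambda_j^*=\theta(1-j/n)$, so $\|\lambda^*\|\le1$.

Let $\mc E_t$ consist of the primal vectors supported on $\{0,\dots,t\}$ and the dual
vectors supported on $\{1,\dots,t+1\}$. The local operations of the owner of $y_t$
preserve $\mc E_t$, since this agent does not own $y_{t+1}$. Before the first round,
agent 2 stores only zero and agent 1 stays in $\mc E_0$. Suppose that all stored vectors
lie in $\mc E_t$ before a round. After that round and any local work, the owner of $y_t$
is still in $\mc E_t$ and the other agent is in $\mc E_{t+1}$. So after $k$ rounds the
output vanishes in its last $n/2$ coordinates. Its squared error is at least
$(n/2)(\theta/n)^2=1/(8(k+1)^2)$.
\end{proof}

\section{Conclusion}\label{sec:end}
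Growing batches are unnecessary for SGNEPs under partial-decision information. With
consensus on integrated multipliers, one exchange per iteration gives the centralized
minimax error plus a communication term of optimal order. With sublinear batches, the
centralized estimator itself is recovered to first order.

The rates require the agents to know $N$ and a valid modulus $\eta$. The shared
constraints are met only in the limit, and we do not claim that the multipliers
converge. The communication lower bound concerns first-order methods and a dimension
that grows with $k$, so a fixed game may admit a faster rate.

\end{document}
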